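# STRUCTURED TOTAL MAXIMUM LIKELIHOOD: A SHORT PROOF OF EXISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured total maximum likelihood (STML) estimate treats linear systems whose matrix has a structured Gaussian perturbation and whose right-hand side has Gaussian noise of positive variance. Beck and Eldar proved that this estimate exists for all data and every linear structure. We give a proof of a few lines, with no further assumptions. The residual and the perturbation directions are placed side by side in one matrix, and a single determinant shows that the objective is coercive in that matrix. No null space has to be identified, and the two terms of the objective need no separate treatment. The argument also gives existence under feasible polyhedral constraints. As a supplement, we shorten the analysis of circulant and BCCB models with positive noise variances, reducing them to one cubic equation per frequency.

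**Key words.** maximum likelihood, total least squares, existence of minimizers, coercivity, circulant structures

**AMS subject classifications.** 90C26, 65F22, 15A45

## 1. Introduction.

Total least squares (TLS) [5] estimates $\mathbf x$ from a system $\mathbf{Ax}\approx\mathbf b$ by correcting both $\mathbf A$ and $\mathbf b$. Wiesel, Eldar, and Beck [9] proposed instead to regard the error in $\mathbf A$ as a Gaussian random matrix and to maximize the likelihood of $\mathbf b$ over $\mathbf x$ alone. For unstructured errors this problem reduces to a one-dimensional search [9, 10], and it has a convex reformulation even when $\mathbf A$ is rank deficient [7].

Beck and Eldar [2] extended the method to errors with an arbitrary linear structure, under the name *structured total maximum likelihood* (STML). Their main general theorem [2, Theorem 3.1] states that the STML problem always has an optimal solution, a property that structured TLS (STLS) lacks. Two obstacles have to be overcome. The objective need not be coercive in $\mathbf x$, and its residual term is weighted by an inverse covariance matrix that can degenerate as $\mathbf x$ grows.

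The proof in [2, Appendix A], which is the only one we know for general structures, meets these obstacles with two successive subspace decompositions. The first removes the directions along which the objective is constant. The second separates the directions that affect the covariance from those that do not. One component of $\mathbf x$ is bounded on a level set by comparing a determinant with a trace. This bounds the covariance, then the residual, and finally the other component.

Related existence results appear in statistics. For variance components models, the argument of Demidenko and Massam [4], as corrected by Grządziel and Michalski [6], also bounds the covariance first and the mean afterwards. Zwiernik, Uhler, and Richards [11, Proposition 3.6] intersect a closed covariance model with a compact level set of the unrestricted likelihood. They require a nonsingular sample covariance matrix, so their result does not cover STML, which has one observation vector and a mean tied to its covariance.

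In this paper we remove both obstacles by working with the augmented matrix
$$(\mathbf{Ax}-\mathbf b,\ \sigma_e\mathbf A_1\mathbf x,\ \ldots,\ \sigma_e\mathbf A_p\mathbf x),$$
where the $\mathbf A_i$ are the structure matrices and $\sigma_e$ is the noise level of the structure. The residual becomes one more column, so both terms of the objective can be absorbed into one determinant. Moreover, the augmented matrix ranges over an affine subspace, which is closed whatever the ranks of the data.

The tools are classical. A determinant-trace comparison is already used in [2] for the covariance alone, and minimizing over a closed set in a larger space is a standard device, seen for example in [11]. Our contribution is to apply them to the augmented matrix, which makes the remaining steps of [2] unnecessary.

Section 2 recalls the problem. Section 3 contains the complete existence proof and its extension to constraints. Section 4, which is independent of section 3, gives short proofs of the circulant theorems of [2].

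## 2. The STML problem.

Let $\mathbf A,\mathbf A_1,\ldots,\mathbf A_p\in\mathbb R^{m\times n}$, and consider the model
$$\mathbf b=\Big(\mathbf A+\sum_{i=1}^p e_i\mathbf A_i\Big)\mathbf x+\mathbf w ,$$
in which the variables $e_i\sim N(0,\sigma_e^2)$ and $w_j\sim N(0,\sigma_w^2)$ are all independent. Then $\mathbf b$ is Gaussian with mean $\mathbf{Ax}$ and covariance
$$\boldsymbol\Sigma_{\mathbf x}=\sigma_w^2\mathbf I+\sigma_e^2\sum_{i=1}^p\mathbf A_i\mathbf x\mathbf x^T\mathbf A_i^T. \tag{2.1}$$
Maximizing the likelihood therefore amounts to solving
$$\text{(STML):}\quad \min_{\mathbf x\in\mathbb R^n}\Big\{f(\mathbf x)\equiv(\mathbf{Ax}-\mathbf b)^T\boldsymbol\Sigma_{\mathbf x}^{-1}(\mathbf{Ax}-\mathbf b)+\log\det\boldsymbol\Sigma_{\mathbf x}\Big\}. \tag{2.2}$$
We assume $\sigma_w>0$. This is also implicit in [2], since otherwise $f(\mathbf 0)$ is undefined.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Two elementary facts will be used.

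A. If $\mathbf S$ is invertible, then $\det(\mathbf S+\mathbf r\mathbf r^T)=(1+\mathbf r^T\mathbf S^{-1}\mathbf r)\det\mathbf S$. Indeed, $\mathbf S^{-1}\mathbf r\mathbf r^T$ has rank at most one, so its eigenvalues are $0,\ldots,0$ and its trace $\mathbf r^T\mathbf S^{-1}\mathbf r$.

B. For every real matrix $\mathbf M$, $\det(\mathbf I+\mathbf M\mathbf M^T)\ge 1+\|\mathbf M\|^2$. Indeed, the eigenvalues $\lambda_j$ of $\mathbf M\mathbf M^T$ are nonnegative and sum to $\|\mathbf M\|^2$, and $\prod_j(1+\lambda_j)\ge1+\sum_j\lambda_j$.

## 3. Existence of the STML estimate.

### 3.1. The main theorem.

**THEOREM 3.1** (Beck and Eldar [2]). *For all $\mathbf A,\mathbf A_1,\ldots,\mathbf A_p\in\mathbb R^{m\times n}$, $\mathbf b\in\mathbb R^m$, $\sigma_e\ge0$, and $\sigma_w>0$, the minimum in (2.2) is attained.*

*Proof.* For a matrix $\mathbf M=(\mathbf r,\mathbf Z)\in\mathbb R^{m\times(p+1)}$ with first column $\mathbf r$, put
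$$\varphi(\mathbf M)=\mathbf r^T\mathbf S^{-1}\mathbf r+\log\det\mathbf S,\qquad\text{where }\mathbf S=\mathbf I+\mathbf Z\mathbf Z^T\succ\mathbf 0 .$$
By (2.1) and (2.2), $f(\mathbf x)=m\log\sigma_w^2+\varphi(\mathbf M_{\mathbf x})$, with
$$\mathbf M_{\mathbf x}=\sigma_w^{-1}(\mathbf{Ax}-\mathbf b,\ \sigma_e\mathbf A_1\mathbf x,\ \ldots,\ \sigma_e\mathbf A_p\mathbf x).$$
The inequality $e^t\ge1+t$ and facts A and B give
$$e^{\varphi(\mathbf M)}\ \ge\ (1+\mathbf r^T\mathbf S^{-1}\mathbf r)\det\mathbf S\ =\ \det(\mathbf S+\mathbf r\mathbf r^T)\ =\ \det(\mathbf I+\mathbf M\mathbf M^T)\ \ge\ 1+\|\mathbf M\|^2. \tag{3.1}$$
Thus the continuous function $\varphi$ has compact sublevel sets, so it attains its minimum over every nonempty closed set. The affine subspace $\{\mathbf M_{\mathbf x}:\mathbf x\in\mathbb R^n\}$ is such a set. If the minimum over it is attained at $\mathbf M_{\hat{\mathbf x}}$, then $\hat{\mathbf x}$ minimizes $f$. ∎

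*Example.* Take $m=n=p=1$, $A=0$, and $A_1=b=\sigma_e=\sigma_w=1$. As noted in [2], the STLS objective is then $1/(1+x^2)$, which has no minimizer. Here $\mathbf M_x=(-1,x)$, and (3.1) reads
$$f(x)=\frac1{1+x^2}+\log(1+x^2)\ \ge\ \log(2+x^2).$$

### 3.2. Constrained problems.

The proof used only one property of the feasible set: its image under $\mathbf x\mapsto\mathbf M_{\mathbf x}$ is nonempty and closed. Constraints such as $\mathbf x\ge\mathbf 0$ therefore require no new estimate.

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, $f$ attains its minimum over every nonempty polyhedron $C=\{\mathbf x:\mathbf{Bx}\le\mathbf q\}$.*

*Proof.* A linear image of a polyhedron is a polyhedron [8, Theorem 19.3]. Hence $\{\mathbf M_{\mathbf x}:\mathbf x\in C\}$, a translate of such an image, is nonempty and closed, and $\varphi$ attains its minimum over it. ∎

*Remark* 3.1. The corollary does not extend to all closed convex sets. Let $\mathbf A=\mathbf A_1=(1,0)$, $p=1$, $b=0$, and $\sigma_e=\sigma_w=1$, so that $f(\mathbf x)=x_1^2/(1+x_1^2)+\log(1+x_1^2)$. On the closed convex set $\{\mathbf x:x_1>0,\ x_1x_2\ge1\}$ this function is positive and has infimum $0$.

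## 4. Circulant and BCCB structures.

For circulant matrices, and for block circulant matrices with circulant blocks (BCCB), Beck and Eldar also show how to compute the estimate. They separate the variables by the discrete Fourier transform (DFT) and then eliminate the phase of each variable; see [1] for an earlier use of simultaneous diagonalization in regularized STLS. We keep this plan and shorten two steps. Orthogonality of characters replaces the auxiliary minimization problem by which [2] diagonalizes the covariance, and one differentiation settles the scalar problem.

### 4.1. Notation and decomposition.

Let $G=\mathbb Z_N$ in the circulant case and $G=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, with $N=N_1N_2$, in the BCCB case. Vectors are indexed by $G$, and the structure matrices are the $N$ shifts $(\mathbf A_g\mathbf x)_h=x_{h+g}$, $g\in G$. As in [2, section 5], we assume throughout this section that
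$$\mathbf A=\sum_{g\in G}a_g\mathbf A_g\ \text{ with } a_g\in\mathbb R,\qquad \mathbf b\in\mathbb R^N,\qquad \sigma_e,\sigma_w>0. \tag{4.1}$$
We extend $\boldsymbol\Sigma_{\mathbf x}$ and $f$ to $\mathbb C^N$ by using conjugate transposes.

Let $\chi_1,\ldots,\chi_N$ be the characters of $G$. They satisfy $\sum_g\chi_j(g)\overline{\chi_k(g)}=N\delta_{jk}$, so the DFT matrix $\mathbf Q$ with entries $Q_{jh}=\overline{\chi_j(h)}/\sqrt N$ is unitary [3]. Set
$$\tilde{\mathbf x}=\mathbf{Qx},\qquad\tilde{\mathbf b}=\mathbf{Qb},\qquad\alpha_j=\sum_g a_g\chi_j(g),\qquad c=N\sigma_e^2,\qquad d=\sigma_w^2 .$$

**THEOREM 4.1** (decomposition; [2, Theorem 5.3]). *Under (4.1), for every $\mathbf x\in\mathbb C^N$,*
$$f(\mathbf x)=\sum_{j=1}^N\psi(\tilde x_j;\alpha_j,\tilde b_j),\qquad \psi(z;\alpha,\beta)\equiv\frac{|\alpha z-\beta|^2}{c|z|^2+d}+\log(c|z|^2+d). \tag{4.2}$$
*In particular, $\mathbf x$ minimizes $f$ over $\mathbb C^N$ if and only if each $\tilde x_j$ minimizes $\psi(\,\cdot\,;\alpha_j,\tilde b_j)$.*

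*Proof.* Shifting the summation index gives $(\mathbf Q\mathbf A_g\mathbf x)_j=\chi_j(g)\tilde x_j$. Hence $(\mathbf Q(\mathbf{Ax}-\mathbf b))_j=\alpha_j\tilde x_j-\tilde b_j$, and
$$(\mathbf Q\boldsymbol\Sigma_{\mathbf x}\mathbf Q^*)_{jk}=d\,\delta_{jk}+\sigma_e^2\,\tilde x_j\overline{\tilde x_k}\sum_g\chi_j(g)\overline{\chi_k(g)}=(c|\tilde x_j|^2+d)\,\delta_{jk}.$$
Since $\mathbf Q$ is unitary, (4.2) follows. ∎

### 4.2. The scalar problem.

**LEMMA 4.2.** *Let $c,d>0$ and $\alpha,\beta\in\mathbb C$, and put $u=|\alpha|$, $v=|\beta|$. The cubic*
$$P(s)=c^2s^3+cuv\,s^2+(du^2+cd-cv^2)\,s-duv \tag{4.3}$$
*has at most one positive root. Let $s_*$ be that root, or $0$ if there is none. Then $\psi(\,\cdot\,;\alpha,\beta)$ is minimized over $\mathbb C$ at*
$$z(\alpha,\beta)=\begin{cases}s_*\,\bar\alpha\beta/|\alpha\beta|,&\alpha\beta\ne0,\\ s_*,&\alpha\beta=0.\end{cases}$$
*There is more than one minimizer if and only if $\alpha=0$ and $|\beta|^2>d$.*

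*Proof.* On the circle $|z|=s$ we have $|\alpha z-\beta|^2\ge(us-v)^2$, with equality exactly when $\alpha\bar\beta z$ is real and nonnegative. The minimum of $\psi$ on this circle is therefore
$$\rho(s)=\frac{(us-v)^2}{cs^2+d}+\log(cs^2+d),$$
and
$$\rho'(s)=2\,\frac{(us-v)(du+cvs)+cs(cs^2+d)}{(cs^2+d)^2}=\frac{2P(s)}{(cs^2+d)^2}.$$
By (4.3), $P(s)/s$ is strictly increasing on $(0,\infty)$ and tends to infinity. So $P$ has at most one positive root, and $\rho$ is strictly decreasing on $[0,s_*]$ and strictly increasing on $[s_*,\infty)$.

The minimizers of $\psi$ are thus the points with $|z|=s_*$ and $\alpha\bar\beta z\ge0$, among them $z(\alpha,\beta)$. If $\alpha\beta\ne0$, there is only one such point. If $\beta=0$, then $P>0$ on $(0,\infty)$, so $s_*=0$ and again there is only one. If $\alpha=0$, the whole circle is optimal. In that case $P(s)=cs(cs^2+d-v^2)$, so $s_*>0$ exactly when $v^2>d$. ∎

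### 4.3. Real solutions and uniqueness.

**THEOREM 4.3.** *Under (4.1), let $\mathbf x=\mathbf Q^*\tilde{\mathbf x}$, where $\tilde x_j=z(\alpha_j,\tilde b_j)$.*

(i) *The vector $\mathbf x$ is real and minimizes $f$ over $\mathbb C^N$, and hence over $\mathbb R^N$.*

(ii) *It is the only minimizer over $\mathbb C^N$ if and only if $|\tilde b_j|\le\sigma_w$ whenever $\alpha_j=0$.*

*Proof.* Optimality over $\mathbb C^N$ and part (ii) follow from Theorem 4.1 and Lemma 4.2. Define $j'$ by $\chi_{j'}=\overline{\chi_j}$. A vector $\mathbf y$ is real if and only if $(\mathbf{Qy})_{j'}=\overline{(\mathbf{Qy})_j}$ for all $j$. Since the data are real, $\alpha_{j'}=\overline{\alpha_j}$ and $\tilde b_{j'}=\overline{\tilde b_j}$. Finally, $z(\bar\alpha,\bar\beta)=\overline{z(\alpha,\beta)}$, so $\tilde x_{j'}=\overline{\tilde x_j}$ and $\mathbf x$ is real. ∎

Part (i) gives [2, Theorem 5.7]. If $\mathbf{Ax}=\mathbf b$ is solvable, then $\tilde b_j=0$ whenever $\alpha_j=0$, so part (ii) contains the sufficient condition for uniqueness in [2, Theorem 5.6].

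## 5. Conclusion.

For $\sigma_w>0$, the existence of the STML estimate follows from the single chain (3.1) and the closedness of an affine subspace. The same chain gives existence over nonempty polyhedra. For the circulant and BCCB models (4.1), the estimate is determined by one cubic equation per frequency. The existence proof does not provide an efficient algorithm for general structures, and we have not addressed that question.
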